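# The Price of Recourse from Historical Data for Monotone Black Boxes in Unconfounded Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal recourse tells a rejected individual which interventions would reverse an algorithm's decision. We determine what such advice must cost when the algorithm is known only through $m$ records of its inputs and outputs. We consider $n$ actionable, finite-valued attributes with a known causal diagram of bounded in-degree, no hidden confounders, and conditional probabilities at least $\eta\le 1/4$. The algorithm is deterministic, accepts between a quarter and three quarters of the population, and is monotone: setting an attribute to its known best value never hurts. For small $\delta$ and large $\min\{m,n\}$, the minimax fraction of attributes that must be acted on to reach average sufficiency $1-\delta$ is

$$\Theta\left(\min\left\{1,\ \frac{\log(1/\eta)\,\log(1/\delta)}{\log\min\{m,n\}}\right\}\right).$$

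In particular, the number of records needed at a given budget stays bounded as $n$ grows, although learning the algorithm can take $2^{\Omega(\sqrt n)}$ records. The rate is attained by spending half the budget on the attributes with the largest global explanation scores and half at random. We also show that minimum-cost recourse cannot be approximated from historical data within a factor $o(n/\log m)$ when $\log m$ is at most a small multiple of $\sqrt n$.

## 1 Introduction

A person who is refused a loan or a job by an algorithm wants to know what to do next. Methods for *recourse* usually answer by searching over the inputs of a classifier that they can inspect or query [3, 23]. Causal methods add a model of how an action on one attribute changes the others [17, 18]. An outside party may have neither the classifier nor the structural equations, and only a table of past decisions.

Galhotra, Pradhan and Salimi [12] designed the LEWIS system for this situation. LEWIS ranks attributes by global counterfactual scores. It then seeks the cheapest action whose *sufficiency score*, the probability of reversing the rejection, exceeds a threshold. Under monotonicity and a backdoor condition, that score is a function of the observed distribution.

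Identification does not settle what a finite table can support. An action on $k$ attributes may lead to a stratum of probability $2^{-k}$, in which there are no records. LEWIS bridges this gap with a logit model. We ask:

> *From a causal diagram and $m$ past decisions of an otherwise arbitrary monotone algorithm, how cheap can provably effective recourse be?*

**Example 1.1.** A lender uses $n$ independent fair bits and approves an applicant who passes three tests. The first requires $V_1=1$. The second takes the majority of about half the bits. The third splits the remaining bits into groups of size about $\log_2(n/\log n)$ and requires a 1 in each group. Each test rejects a constant fraction of applicants.

Acting on a random small fraction of the attributes repairs the second and third tests, but usually misses $V_1$. Acting on the top-ranked attributes repairs the first two, but never reaches the third, whose attributes have lower scores. Doing both repairs all three. We prove that this combination works for every monotone algorithm in our setting.

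**Our contributions.** Let $\varepsilon$ be the budget, as a fraction of the cost of acting on every attribute. Except where stated, we assume a known diagram, no hidden confounding, overlap $\eta$, monotonicity, and an acceptance rate bounded away from 0 and 1.

1. **A recourse procedure with a nonparametric guarantee.** For equal costs and bounded in-degree, its failure probability is $O(\min\{m,n\}^{-c\varepsilon/\log(1/\eta)})$ for an absolute $c>0$. It never fits a model of the algorithm (Theorem 4.6).

2. **A matching lower bound.** For $\varepsilon\le1/8$ and $\eta\le1/4$, no procedure improves the exponent by more than a constant factor. This includes procedures that personalize their advice or make $m$ queries (Theorem 5.1 and Corollary 5.2).

3. **Inapproximability of minimum-cost recourse.** If $\log m$ is at most a small multiple of $\sqrt n$, half of the rejected individuals may be one change from approval, while every procedure based on records needs $\Omega(n/\log m)$ changes (Theorem 5.3).

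4. **The role of the assumptions.** When the exogenous noise is observed and acts monotonically, the guarantee extends to continuous attributes and arbitrary diagrams, without overlap (Theorem 4.7). Without monotonicity, with one hidden confounder, or with an unknown dense diagram, a constant fraction of the attributes can be necessary even with unlimited data (Proposition 5.4).

## 2 Preliminaries

Logarithms are natural unless a base is shown, and $[n]=\{1,\dots,n\}$.

| Symbol | Meaning |
|---|---|
| $V_i,\ U_i,\ \mathbf{Pa}_i$ | attribute, its noise, its parents |
| $\top_i$ | best value of $V_i$ |
| $O,\ O_S$ | decision before and after the action $S$ |
| $\eta,\ \ell$ | overlap, and $\ell=\log(1/\eta)$ |
| $R$ | largest number of parent configurations of an attribute |
| $m,\ \varepsilon$ | number of records, budget |

**Probabilistic causal models.** The attributes $\mathbf V=(V_1,\dots,V_n)$ are listed in a topological order of an acyclic diagram $G$ and satisfy $V_i=F_i(\mathbf{Pa}_i,U_i)$ [20]. The noises $U_i$ are independent, so there are no hidden confounders. Domains are finite except in Section 4.4. The decision is $O=f(\mathbf V)\in\{0,1\}$, where 1 means approval. The function $f$, the equations $F_i$ and the noise distributions are unknown.

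**Interventions and potential outcomes.** Each attribute has a known best value $\top_i$. The *action* $S\subseteq[n]$ sets $V_i\leftarrow\top_i$ for $i\in S$, and the other attributes respond through their equations. The resulting decision is $O_S$.

**Assumptions.** We use three conditions, with $0<\eta,\beta\le1/2$.

- **(M) Monotonicity.** $O_S\le O_{S'}$ whenever $S\subseteq S'$, for every value of the noise.
- **(P) Overlap.** Every value of $V_i$ has probability at least $\eta$ under every configuration of its parents.
- **(B) Balance.** $\beta\le\Pr(O=1)\le1-\beta$.

Condition (M) follows from the monotonicity of [12], namely $O_{\mathbf X\leftarrow\mathbf x}\ge O_{\mathbf X\leftarrow\mathbf x'}$ for $\mathbf x\ge\mathbf x'$, imposed on all sets $\mathbf X$. Indeed, $O_S$ is unchanged if we also fix the attributes in $S'\setminus S$ at the values they take under $S$.

All $n$ attributes are actionable. Immutable attributes with no actionable ancestors can be accommodated by conditioning on their values. The assumptions and the count $m$ then refer to that context.

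**Two standard inequalities.** For $Y\ge0$, write $\operatorname{Ent}(Y)=\mathbb E[Y\log Y]-\mathbb EY\log\mathbb EY$. Rothaus's lemma [1, Lemma 5.1.4] states that
$$\operatorname{Ent}(h^2)\le\operatorname{Ent}((h-\mathbb Eh)^2)+2\operatorname{Var}(h).$$
On a finite space whose atoms have mass at least $\zeta$, every $Y\ge0$ satisfies $Y\le\mathbb EY/\zeta$. Hence, on such a space,
$$\operatorname{Ent}(h^2)\le(2+\log(1/\zeta))\operatorname{Var}(h).\tag{1}$$

A nonnegative function $X$ of independent variables is *self-bounding* if there are functions $X_j$, not depending on the $j$th variable, with $0\le X-X_j\le1$ and $\sum_j(X-X_j)\le X$. In that case [5, Theorem 6.12],
$$\Pr(X\le\mathbb EX/2)\le e^{-\mathbb EX/8}.\tag{2}$$

## 3 Recourse Using Global Explanations

### 3.1 Scores and Error

For a rejected individual with attributes $\mathbf v$, the sufficiency score of the action $S$ is
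$$\mathrm{Suf}_S(\mathbf v)=\Pr(O_S=1\mid\mathbf V=\mathbf v).$$
Acting on attribute $i$ costs $c_i\ge0$. We normalize $\sum_ic_i=1$ and write $c(S)=\sum_{i\in S}c_i$. *Equal costs* means $c_i=1/n$.

**Definition 3.1 (Recourse procedure).** A procedure with budget $\varepsilon$ receives $G$, the best values, the costs, $m$ independent records of $(\mathbf V,O)$, and the attributes of a new individual. It may randomize, and it returns an action $S$ with $c(S)\le\varepsilon$. Its error is
$$\mathrm{err}=\Pr(O_S=0\mid O=0)=1-\mathbb E[\mathrm{Suf}_S(\mathbf V)\mid O=0].$$
The probability is over the records, the individual and the procedure's randomness.

By Markov's inequality, a rejected individual receives an action of sufficiency below $\alpha$ with probability at most $\mathrm{err}/(1-\alpha)$.

**Definition 3.2 (Global score).** The score of attribute $i$ is $s_i=\Pr(O=0,\ O_{\{i\}}=1)$.

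In the notation of [12], $s_i=\sum_{x\ne\top_i}\Pr(V_i=x,O=0)\,\mathrm{Suf}^{\,x}_{\top_i}(\emptyset)$. Let $\mu_i(a)=\mathbb E[O\mid\mathbf{Pa}_i=a,V_i=\top_i]$. By (M) and adjustment for the parents,
$$s_i=\mathbb EO_{\{i\}}-\mathbb EO=\mathbb E[\mu_i(\mathbf{Pa}_i)-O].\tag{3}$$
Let $\hat\mu_i(a)$ be the mean decision among records with $\mathbf{Pa}_i=a$ and $V_i=\top_i$, or 0 if there are none. Our estimate $\hat s_i$ is the average of $\hat\mu_i(\mathbf{Pa}_i)-O$ over the records.

### 3.2 The Procedure

**Rank-and-Spread.**

1. Sort the attributes by decreasing $\hat s_i$. Let $J$ be the longest prefix of cost at most $\varepsilon/2$.
2. Give each attribute an independent exponential *clock* $\xi_i$ of mean 1. Sort the attributes outside $J$ by increasing clock. Let $J'$ be the longest prefix of cost at most $\varepsilon/2$.
3. Return $S=J\cup J'$.

The scores describe the observed population, while the action typically moves the individual far outside it. An attribute with a negligible score may become decisive there. The main task in the analysis is to show that such attributes cannot block approval.

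## 4 Properties and Guarantees

We first show that $J$ captures every attribute with a large score (Section 4.1). We then show that random actions overcome all the others (Section 4.2). Throughout Sections 4.1–4.3 we assume (M), (P) and (B), take $0<\varepsilon\le1$, and put
$$M=\min\{m/R,\ 1/\max_ic_i\}.$$

### 4.1 Computing the Scores

**Proposition 4.1.** *We have $\sum_is_i^2\le1/\eta$, and $\mathbb E(\hat s_i-s_i)^2\le3R/(\eta m)$ for every $i$.*

*Proof.* Let $\pi_i=\Pr(V_i=\top_i\mid\mathbf{Pa}_i)$ and $H_i=\mathbf 1\{V_i=\top_i\}/\pi_i-1$. The $H_i$ are martingale differences, so they are orthogonal. Also $\mathbb EH_i^2\le1/\eta$, and $s_i=\mathbb E[OH_i]$ by (3). Bessel's inequality gives the first claim.

Fix $i$. Let $N_a$ count the records with parent configuration $a$, and let $N'_a$ count those that also have $V_i=\top_i$. Given these counts, $\hat\mu_i(a)$ has mean squared error at most $1/(N'_a+1)$. Given $N_a$, the count $N'_a$ is binomial with success probability at least $\eta$, so
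$$\mathbb E[1/(N'_a+1)\mid N_a]\le\frac1{\eta(N_a+1)}.$$
Jensen's inequality now gives
$$\mathbb E\Big(\sum_a\frac{N_a}m\big(\hat\mu_i(a)-\mu_i(a)\big)\Big)^2\le\sum_a\mathbb E\frac{N_a}{m\eta(N_a+1)}\le\frac R{\eta m}.$$
The rest of $\hat s_i-s_i$ is a centered sample mean with variance at most $1/m$. So the mean squared error is at most $2R/(\eta m)+2/m\le3R/(\eta m)$. ∎

**Proposition 4.2.** *For $0<\sigma\le1$, the probability that some $i\notin J$ has $s_i>\sigma$ is at most $140/(\varepsilon\eta^2\sigma^4M)$.*

*Proof.* The set $A=\{i:\hat s_i\ge\sigma/2\}$ is a prefix of the ranking. At most $1/(\eta\sigma^2)$ attributes have $s_i>\sigma$. By Chebyshev's inequality, each of them misses $A$ with probability at most $12/(\eta\sigma^2M)$.

The attributes with $s_i\ge\sigma/4$ have total cost at most $16/(\eta\sigma^2M)$. Every other attribute enters $A$ with probability at most $48/(\eta\sigma^2M)$. Thus $\mathbb Ec(A)\le64/(\eta\sigma^2M)$. By Markov's inequality, $A\subseteq J$ except with probability $128/(\varepsilon\eta\sigma^2M)$. A union bound completes the proof. ∎

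### 4.2 The Effect of Random Actions

We need an influence inequality that does not deteriorate when the noise spaces are large. It follows from the entropy method of Falik and Samorodnitsky [9], because each noise acts through a single attribute.

For independent $\omega_1,\dots,\omega_n$, let $\mathbb E_i$ average over $\omega_i$. Put $L_ig=g-\mathbb E_ig$ and $\mathrm{Inf}_i(g)=\|L_ig\|_2^2$.

**Lemma 4.3.** *Let $W_i=\Phi_i(W_{<i},\omega_i)$ be finite-valued. Suppose that for each $w_{<i}$, every atom of the law of $\Phi_i(w_{<i},\omega_i)$ has mass at least $\zeta$. Let $g$ be a function of $W$ with variance $v>0$, and put $\Lambda=2+\log(1/\zeta)$. Then*
$$v\log\frac v{\sum_i\|L_ig\|_1^2}\le\Lambda\sum_i\mathrm{Inf}_i(g).\tag{4}$$
*If $g$ takes values in $\{0,1\}$ and all its influences are at most $\gamma$, then*
$$\sum_i\mathrm{Inf}_i(g)\ge\frac{v\log(1/(4\gamma))}{\Lambda+1}.\tag{5}$$

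*Proof.* For a function $h$ of $W$, let $h_j=\mathbb E[h^2\mid\omega_{\le j}]^{1/2}$. Given $\omega_{<j}$, this depends on $\omega_j$ only through $W_j$. Telescoping and (1) give
$$\operatorname{Ent}(h^2)=\sum_j\mathbb E\operatorname{Ent}_j(h_j^2)\le\Lambda\sum_j\mathbb E\operatorname{Var}_j(h_j)\le\Lambda\sum_j\|L_jh\|_2^2.$$
For the last step, write the variance as half the mean squared difference over two copies of $\omega_j$, and use the reverse triangle inequality in $L^2(\omega_{>j})$.

Apply this to $d_i=\mathbb E[g\mid\omega_{\le i}]-\mathbb E[g\mid\omega_{<i}]$, which is a function of $W$. For fixed $j$, the functions $L_jd_i$ are the martingale differences of $L_jg$. Hence
$$\sum_i\operatorname{Ent}(d_i^2)\le\Lambda\sum_j\mathrm{Inf}_j(g).$$
Jensen's inequality gives $\operatorname{Ent}(d_i^2)\ge\|d_i\|_2^2\log(\|d_i\|_2^2/\|d_i\|_1^2)$. Also $d_i=\mathbb E[L_ig\mid\omega_{\le i}]$, so $\|d_i\|_1\le\|L_ig\|_1$. Since $\sum_i\|d_i\|_2^2=v$, the log-sum inequality yields (4).

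For binary $g$ we have $\|L_ig\|_1=2\,\mathrm{Inf}_i(g)$. With $x=\sum_i\mathrm{Inf}_i(g)/v$, inequality (4) gives $\log(1/(4\gamma))\le\Lambda x+\log x\le(\Lambda+1)x$. ∎

For the rest of this subsection, fix $0<\sigma<1$ and a set $J$ such that $s_i\le\sigma$ for all $i\notin J$. Let the action grow with time:
$$S_t=J\cup\{i:\xi_i\le t\}.$$
Call $i\notin J$ the *pivot* if $O_{S_{\xi_i}}=1$ and $O_{S_{\xi_i}\setminus\{i\}}=0$. By (M), there is almost surely at most one pivot.

We now expose every attribute that is likely to be the pivot. This exploration is used only in the analysis. Put $\tau=\sqrt\sigma$ and $\omega_i=(U_i,\xi_i)$. As long as some unrevealed $i\notin J$ has conditional probability greater than $\tau$ of being the pivot, reveal $\omega_i$ for the first such $i$. Let $Z$ be the final transcript, and call the unrevealed attributes outside $J$ *free*.

Given $Z$, the unrevealed $\omega_i$ retain their product law, and each free attribute is the pivot with probability at most $\tau$. The next lemma shows that the exploration learns little about the original decision.

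**Lemma 4.4.** $\Pr\big(\mathbb E[O\mid Z]<\beta/2\big)\le4\sqrt\sigma/\beta$.

*Proof.* Each step selects the pivot with conditional probability greater than $\tau$, and the pivot is selected at most once. So the expected number of steps is at most $1/\tau$.

Resampling $U_i$ changes $O$ with probability at most $2s_i$. This is because $O_{\{i\}}$ does not depend on $U_i$, and each of the two decisions differs from it with probability $s_i$.

Let $U^{(k)}$ be the noise vector in which the coordinates revealed during the first $k$ steps are replaced by fresh copies. Given the first $k$ steps, $U^{(k)}$ has the original product law and the next index is determined. So step $k+1$, if it occurs, changes $O(U^{(k)})$ with conditional probability at most $2\sigma$.

The final vector $U^*$ therefore satisfies $\Pr(O(U^*)\ne O(U))\le2\sigma/\tau$. It is also independent of $Z$. Consequently
$$\mathbb E\big|\mathbb E[O\mid Z]-\mathbb EO\big|\le2\sqrt\sigma.$$
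Markov's inequality and (B) finish the proof. ∎

**Proposition 4.5.** *For $0<T\le1/4$,*
$$\Pr(O_{S_T}=0)\le\frac7\beta\,\sigma^{T/(48\ell)}.$$

*Proof.* Fix a transcript with $\mathbb E[O\mid Z]\ge\beta/2$. Until the last line, all expectations are conditional on it. For free $i$, define
$$q(t)=\mathbb EO_{S_t},\qquad a_i(t)=\mathbb EO_{S_t\cup\{i\}},\qquad r_i(t)=a_i(t)-q(t).$$
By (M), $q$ and $a_i$ are nondecreasing, $r_i\ge0$, and $q(0)\ge\beta/2$. We may assume $q(T)<1$.

*Step 1: the rate of approval.* Let $p_i$ be the density of $\xi_i$ restricted to the event that $i$ is the pivot. Then
$$p_i(t)=e^{-t}\,\mathbb E[O_{S_t\cup\{i\}}-O_{S_t\setminus\{i\}}]=r_i(t).$$
The events that different attributes are the pivot are disjoint. Therefore
$$\int_0^\infty r_i(t)\,dt\le\tau,\qquad q'(t)\ge\sum_{i\text{ free}}p_i(t)\quad\text{for almost every }t.\tag{6}$$

*Step 2: at many times, all the $r_i$ are small together.* For $t\le t'\le t+h$, monotonicity gives
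$$r_i(t)\le a_i(t')-q(t)\le r_i(t')+q(t+h)-q(t).$$
Averaging over $t'$ and using (6),
$$\max_ir_i(t)\le\tau/h+q(t+h)-q(t).$$
The integral of $q(t+h)-q(t)$ over $[0,T]$ is at most $h$. Taking $h=\sqrt\tau$, we obtain $\int_0^T\max_ir_i\le2\sqrt\tau$. So
$$\max_ir_i(t)\le\gamma:=4\sqrt\tau/T$$
on a subset of $[0,T]$ of measure at least $T/2$. Call these times *good*.

*Step 3: at good times, the log-odds grow quickly.* Let $W_i$ be the value of $V_i$ under $S_t$. If $i$ is not free, $W_i$ is determined by $W_{<i}$. If $i$ is free, each of its values has conditional probability at least $e^{-1/4}\eta$. So Lemma 4.3 applies to $g=O_{S_t}=f(W)$, with $\Lambda+1=13/4+\ell\le6\ell$.

Only free coordinates have nonzero influence. Since $O_{S_t\cup\{i\}}$ does not depend on $\omega_i$,
$$\mathrm{Inf}_i(g)\le\mathbb E(O_{S_t\cup\{i\}}-g)^2=r_i(t)=p_i(t).$$
By (5) and (6), at almost every good time,
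$$\frac{q'(t)}{q(t)(1-q(t))}\ge\frac{\log(1/(4\gamma))}{6\ell}.\tag{7}$$

*Step 4: integration.* The function $\log(q/(1-q))$ is nondecreasing, so its increment is at least the integral of its derivative. Hence
$$1-q(T)\le\frac2\beta(4\gamma)^{T/(12\ell)}=\frac2\beta\Big(\frac{16}T\Big)^{T/(12\ell)}\sigma^{T/(48\ell)}\le\frac3\beta\,\sigma^{T/(48\ell)}.$$
The first inequality is trivial if $4\gamma\ge1$. The last uses $T\log(16/T)\le\frac14\log64$ and $\ell\ge\log2$.

Averaging over transcripts and adding the exceptional probability from Lemma 4.4 proves the claim. ∎

### 4.3 The Recourse Guarantee

**Theorem 4.6.** *In every model without hidden confounders that satisfies (M), (P) and (B), Rank-and-Spread with budget $\varepsilon\in(0,1]$ has*
$$\mathrm{err}\le\frac8{\beta^2}\,M^{-\varepsilon/(1536\,\ell)},\qquad M=\min\{m/R,\ 1/\max_ic_i\}.$$

*Proof.* We may assume $\log M>1536\ell/\varepsilon$, since otherwise the bound exceeds 1. Take $\sigma=M^{-1/8}$ and $T=\varepsilon/4$.

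The cost of $\{i:\xi_i\le T\}$ has mean at most $T$ and variance at most $T/M$. So $S\supseteq S_T$ except with probability $4/(\varepsilon M)$. The set $J$ depends only on the records, so Proposition 4.5 applies conditionally on them. Together with Proposition 4.2 and (M), it gives
$$\Pr(O_S=0)\le\frac{144}{\varepsilon\eta^2\sqrt M}+\frac7\beta M^{-\varepsilon/(1536\ell)}.$$
We have $\log(144/(\varepsilon\eta^2))\le12\ell/\varepsilon\le\frac14\log M$, so the first term is at most $M^{-1/4}$. Dividing by $\Pr(O=0)\ge\beta$ completes the proof. ∎

The proof bounds the interventional probability $\Pr(O_S=0)$, which is determined by $G$ and the observed distribution. It is therefore enough that *some* unconfounded model with this diagram and distribution satisfies (M).

### 4.4 Continuous Attributes Without Overlap

Much work on causal recourse assumes known, invertible equations, as in additive noise models [17]. The noise can then be recovered from the attributes. We take each $U_i$ to be uniform on $[0,1]$ and read it as the individual's rank on attribute $i$ among people with the same parent values. The algorithm $f$ remains unknown.

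Modify the procedure in two ways. Let $\hat s_i$ be the sample mean of $O(2U_i-1)$, and use the clocks $\xi_i=-\log(1-U_i)$. The second half of the budget now goes to the attributes on which the individual ranks lowest.

**Theorem 4.7.** *Allow any acyclic diagram and any attribute domains. Suppose the noises are independent, uniform on $[0,1]$, and observed for the records and the individual. Assume (M) and (B), and that every $O_S$ is nondecreasing in each $U_i$. Then, for $\varepsilon\in(0,1]$, the modified procedure has*
$$\mathrm{err}\le8\beta^{-2}\min\{m,\ 1/\max_ic_i\}^{-\varepsilon/1536}.$$

The last hypothesis holds if each $F_i$ is nondecreasing in $U_i$ and the monotonicity of [12] holds for all sets.

*Proof.* We check the preceding arguments with the numerical values $\eta=1/e$, $\ell=1$ and $R=1$.

Put $s_i=\mathbb E[O(2U_i-1)]$. Bessel's inequality gives $\sum_is_i^2\le1/3$, and $\hat s_i$ is unbiased with variance at most $1/(3m)$. So Propositions 4.1 and 4.2 hold.

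With the other noises fixed, $O$ is a threshold function of $U_i$, with some threshold $\vartheta$. Hence $s_i=\mathbb E[\vartheta(1-\vartheta)]$, and resampling $U_i$ changes $O$ with probability $2s_i$. So Lemma 4.4 holds.

In Proposition 4.5, the pivot density becomes $p_i(t)=e^{-t}b_i(t)$, where
$$b_i(t)=\mathbb E\big[O_{S_t\cup\{i\}}-O_{S_t\setminus\{i\}}\big|_{U_i=1-e^{-t}}\big].$$
Monotonicity in $U_i$ gives $r_i\le p_i$. Thus (6) and Step 2 remain valid.

For Step 3, expand each free $U_i$ into binary digits, as in [7], and let $g=O_{S_t}$. Each digit of $U_i$ has influence at most $r_i(t)$, for the same reason as before. With the other noises fixed, $g$ is constant in $U_i$ outside an event of probability $b_i(t)$, and it always has at most two jumps. Flipping the $k$th digit therefore changes $g$ with probability at most $2^{2-k}b_i(t)$. That digit has influence at most $2^{-k}b_i(t)$, so all the digit influences sum to at most $e^{1/4}\sum_ip_i(t)$.

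Inequality (4), and hence (5), holds for these countably many digits with $\zeta=1/2$. To see this, apply (4) to the conditional expectation of $g$ on finitely many digits. This does not increase the norms in (4), and the variance converges to that of $g$. Since $e^{1/4}(3+\log2)<6$, we obtain (7). The remaining steps are unchanged. ∎

## 5 Lower Bounds

This section addresses three questions. **Q1:** Can any procedure achieve a better rate? **Q2:** Can the data reveal cheap recourse when it exists? **Q3:** Are the assumptions needed? All attributes below are binary with best value 1, and costs are equal.

### 5.1 Optimality of the Rate

**Theorem 5.1.** *There is an absolute constant $M_0$ with the following property. Let $\eta\le1/4$, $\varepsilon\le1/8$ and $M=\min\{m,n\}\ge M_0$. For every procedure with budget $\varepsilon$, there is an unconfounded model of in-degree 1 that satisfies (M), (P) and (B) with $\beta=1/4$, on which*
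$$\mathrm{err}\ge2^{-13}M^{-9\varepsilon/\ell}.$$
*The bound also holds if the $m$ labels are answers to adaptive queries to $f$.*

*Proof.* Put
$$\theta=\max\{\eta,M^{-1/2}\},\qquad w=\Big\lceil\frac{3\log M}{\log(1/\theta)}\Big\rceil,\qquad N=\lfloor\theta^{-w}/2\rfloor,$$
and let $n'=n-1$, $\kappa=e^{-3\varepsilon}$ and $\rho=\kappa^w$. For large $M$ we have $\theta\le1/4$, $\kappa\ge\sqrt\theta$ and $1/4\le N\theta^w\le1/2$.

*The model.* Let $V_1$ be a fair bit. For $i\ge2$, let $U_i$ be uniform on $[0,1]$, and set
$$V_i=\begin{cases}\mathbf 1\{U_i>1/2\}&\text{if }V_1=0,\\ \mathbf 1\{U_i>\theta\}&\text{if }V_1=1.\end{cases}$$
Choose $N$ independent uniform $w$-subsets of $\{2,\dots,n\}$, called *clauses*. The algorithm approves exactly when $V_1=1$ and no clause is all zero. The equations and $f$ are nondecreasing, so (M) holds. Condition (P) holds, and the acceptance rate lies in $[1/4,1/2]$ for every choice of clauses.

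With probability at least $1/4$, the individual has $V_1=0$ and the set $A=\{i\ge2:V_i=0\}$ has size at least $n'/2$. Fix such an attribute vector. Also fix the attribute vectors of the records and the procedure's randomness. All of these are independent of the clauses. The output now depends only on $m$ bits, so it lies in a fixed family of at most $2^M$ sets.

*One candidate action.* Fix $S$ in this family. If $1\notin S$, the action fails. Otherwise, after the action, each attribute of $A\setminus S$ is zero independently with probability $2\theta$, and all other attributes are 1. Let $Q_S$ be the probability that some clause is then all zero. It is a function of the clauses.

For $n\ge5$ we have $|A\setminus S|\ge n'/2-\varepsilon n\ge\kappa n'/2$. A binomial variable is at least the floor of its mean with probability at least $1/2$. So with probability at least $1/2$ there are at least $\theta\kappa n'-1$ zeros. A random clause then lies among them with probability at least
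$$(\theta\kappa-w/n')^w\ge\theta^w\rho\Big(1-\frac{w^2}{\theta\kappa n'}\Big)\ge\frac{\theta^w\rho}2.$$
The last step holds for large $M$, because $w=O(\log M)$ and $\theta n'\ge(M-1)/\sqrt M$. Using $1-(1-x)^N\ge Nx/2$ for $Nx\le1$, we get $\mathbb EQ_S\ge\rho/32$.

*All candidate actions.* The quantity $Q_S$ is the measure of a union of $N$ independently chosen events, each of measure at most $\theta^w$. Deleting one event at a time shows that $X=\theta^{-w}Q_S$ is self-bounding. Its mean is at least $\theta^{-w/2}/32\ge M^{3/2}/32$. By (2),
$$\Pr(Q_S<\rho/64)\le e^{-M^{3/2}/256}.$$
For large $M$, a union bound shows that with probability at least $1/2$, every candidate fails with probability at least $\rho/64$.

Averaged over the clauses, the error is therefore at least $\rho/512$, and some choice of clauses attains this. Finally, $w\le3\log M/\ell+7$ gives $\rho\ge e^{-21/8}M^{-9\varepsilon/\ell}\ge M^{-9\varepsilon/\ell}/16$. ∎

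In this model it never helps to set an attribute to 0, or to act on one that already equals 1. The bound is unaffected if such actions are allowed at no cost.

**Corollary 5.2 (The price of recourse).** *Let $d\ge1$, $\eta\le1/4$, $0<\delta\le\min\{2^{-26},e^{-d}\}$ and $\min\{m,n\}\ge M_0$. Consider unconfounded models with equal costs and a known diagram of in-degree at most $d$ that satisfy (M), (P) and (B) with $\beta=1/4$. The least budget at which some procedure has error at most $\delta$ on all of them is*
$$\Theta(\min\{1,\lambda\}),\qquad\lambda=\frac{\log(1/\eta)\log(1/\delta)}{\log\min\{m,n\}},$$
*with absolute implied constants.*

*Proof.* Theorem 5.1 forces $\varepsilon\ge\min\{1/8,\lambda/18\}$. For the upper bound, (P) gives $R\le\eta^{-d}$. So Theorem 4.6 bounds the error by
$$128e^d\min\{m,n\}^{-\varepsilon/(1536\ell)}.$$
Since $128e^d\le\delta^{-2}$, the budget $4608\lambda$ suffices whenever it is at most 1. Otherwise act on every attribute, which succeeds by (M) and (B). ∎

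For fixed $\eta$, $d$ and small $\delta$, and for $n$ sufficiently large, a small budget $\varepsilon$ thus requires $\exp(\Theta(1/\varepsilon))$ records. Beyond $m=n$, more data improve the worst-case budget by at most a constant factor.

### 5.2 Minimum-Cost Recourse

**Theorem 5.3.** *Let $w=\lceil2\log_2m\rceil+3$ and $n\ge2w^2$, and let the attributes be independent fair bits. For every procedure with budget $\varepsilon$ and $m$ records, there is a monotone $f$ such that:*

1. *the rejection rate lies in $[1/16,1/8]$;*
2. *at least half of the rejected individuals can obtain approval by changing one attribute;*
3. *the procedure's average sufficiency, $1-\mathrm{err}$, is at most $16\varepsilon w+1/(2m)$.*

*Proof.* Choose $N=2^{w-3}$ independent uniform $w$-subsets $C_j$ of $[n]$. Let $X$ count those that are all zero, and approve exactly when $X=0$. For every choice, the rejection rate is at most $1/8$. An individual with $X=1$ needs only one change.

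We have
$$\mathbb E2^{|C_1\cap C_2|}=\sum_{B\subseteq C_1}\Pr(B\subseteq C_2)\le(1+w/n)^w\le2.$$
Hence, averaging over the clauses,
$$\Pr(X=1)\ge\mathbb EX-\mathbb E[X(X-1)]\ge\tfrac18-\tfrac1{32}=\tfrac3{32}.$$

Let $E$ be the event that the individual is rejected and the action succeeds. On $E$, the action meets some $C_j$ that is all zero for the individual. Let $S^j$ be the output when the records are labeled without clause $j$. It is independent of $C_j$ given $\mathbf V$, and it equals $S$ unless $C_j$ is all zero in some record. If the individual has $z$ zeros, then
$$\Pr(E)\le N\left(\varepsilon n\,\frac{\mathbb E\binom z{w-1}}{\binom nw}+m4^{-w}\right)=N\left(\frac{\varepsilon nw\,2^{1-w}}{n-w+1}+m4^{-w}\right)\le b,$$
where $b=\varepsilon w/2+1/(64m)$.

So some choice of clauses has $\Pr(X=1)-\Pr(E)/(32b)\ge1/16$. For that choice, $\Pr(X=1)\ge1/16$ and $\Pr(E)\le2b$. All three claims follow. ∎

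Suppose that $m\ge4$, and that a method finds a successful action of size at most $k$, with probability at least $1/2$, whenever one of size 1 exists. Its average sufficiency on this instance is at least $1/4$, so $k\ge n/(128w)$. Thus the recourse program of [12] cannot be approximated from records within a factor $o(n/\log m)$ without further assumptions on $f$.

The proof is unchanged if $V_i=\mathbf 1\{U_i>1/2\}$ and the $U_i$ are observed. So the budget of order $1/\log m$ in Theorem 4.7 is also necessary.

### 5.3 Necessity of the Assumptions

**Proposition 5.4.** *There is an absolute $c>0$ such that, for large odd $n$ and $\varepsilon\le1/60$, every procedure has worst-case error at least $c$ in each of the following settings, even if it knows the law of $(\mathbf V,O)$:*

- *(a) monotonicity is dropped;*
- *(b) one hidden confounder is allowed;*
- *(c) the diagram, of unrestricted in-degree, is not given.*

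*In each case the other assumptions hold with $\eta=\beta=1/4$.*

*Proof.* (a) Let $V_1$ be fair. For $i\ge2$, let $V_i=Y_i^{V_1}$, where all $Y_i^0,Y_i^1$ are independent fair bits. Approve when $V_1=1$ and $V_2+\dots+V_n$ is odd. An individual with $V_1=0$ fails with probability at least $1/2$ under every action within the budget.

(b) Let a hidden $H$ be uniform on $\{1/4,3/4\}$. Given $H$, let the attributes be independent Bernoulli$(H)$, and let $f$ be majority. With probability tending to $1/2$, the individual has fewer than $0.4n$ ones, and no action within the budget succeeds.

(c) The distribution in (b) can be generated without confounding, in any order $\nu$. Set
$$V_{\nu(t)}=\mathbf 1\{U_t\le\psi(D_{t-1})\},\qquad\psi(x)=\frac14+\frac{3^x}{2(1+3^x)},$$
where the $U_t$ are independent and uniform, and $D_t$ is the number of ones minus the number of zeros in the first $t$ positions. Here $\psi(D_t)$ is the posterior mean of $H$. These equations are monotone. Choose $\nu$ uniformly at random.

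Let $E$ be the event that $U_1,\dots,U_{10}>3/4$ and that, for every $t$, at most $t/3$ of $U_1,\dots,U_t$ are at most $0.3$. Its probability is bounded below independently of $n$: require a long initial run above $3/4$ and apply the strong law to the remainder.

Suppose $E$ holds and, for every $t$, the action includes at most $t/15$ positions $k\le t$ with $U_k>0.3$. Since $\psi(-2)=0.3$, induction shows that after the action at most $0.4t$ of the first $t$ values are ones. So the individual is rejected. Taking the empty action shows that, on $E$, at least $0.6n$ positions are originally zero, including all those with $U_k>0.3$.

Now condition on the noises, on $\mathbf V$ and on the action. The zero positions included in the action form a uniformly random subset of all zero positions, of density at most $2\varepsilon$. Their proportion among the first $j$ zero positions is a reverse martingale. By Doob's inequality, it ever exceeds $1/15$ with probability at most $30\varepsilon\le1/2$. So the error is at least $\Pr(E)/2$ for some order $\nu$. ∎

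Overlap cannot simply be dropped either. Taking $\eta=1/n$ in Theorem 5.1 gives constant error for every $m\ge M_0$.

## 6 Related Work and Discussion

**Causal recourse.** The scores, the monotonicity condition and the goal of working from input-output records come from Galhotra, Pradhan and Salimi [12]. Karimi et al. formulate recourse as intervention [17]. They also show that it cannot in general be guaranteed without the structural equations, and propose probabilistic alternatives [18]. Our guarantee is of this probabilistic kind.

Von Kügelgen et al. [24] bound the effects of actions under confounding, and Zhou and Sun [25] give sharp counterfactual bounds for a complete factual record. Plečko, Wang and Bareinboim [21] allow the noise to change after recourse. These works concern what a distribution implies about an action. We know of no earlier minimax rate for the cost of recourse from finitely many records.

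**Queries and learning.** Blanc et al. [3] find optimal counterfactuals for monotone models using queries, without causal propagation. Learning a monotone function of fair bits to small constant error requires $2^{\Omega(\sqrt n)}$ examples [2]. Theorem 4.6 shows that recourse at a fixed fractional budget avoids this cost. Our lower bounds use random clauses, a device familiar from Talagrand [22], Blum, Burch and Langford [4], and Bourgain, Kahn and Kalai [6].

**Influential coalitions.** Kahn, Kalai and Linial [14] proved that $O(n/\log n)$ coordinates can nearly force a balanced monotone function of fair bits. Coalition theorems are also known for biased product measures [10], rapidly mixing Markov random fields [19], and the continuous cube [8, 11]. These are existence results in which the function is given and changing a coordinate does not change the others. The greedy argument of [14] recomputes influences after each restriction, which a table of $m$ records supports for only about $\log m$ rounds. Our procedure uses the original scores once and allows actions to propagate.

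**Sharp thresholds.** The closest mathematical antecedent is the theorem of Kalai and Lifshitz [16], which sharpens Kalai [15]: Shapley values at most $\tau$ force a threshold interval of length $O(1/\log(1/\tau))$. Our pivot probabilities are Shapley values of the game $S\mapsto\mathbb EO_{J\cup S}$. For independent fair bits and $J=\emptyset$, Proposition 4.5 is essentially contained in their work.

The passage to causal models rests on the exploration in Lemma 4.4, which relates the pivots under intervention to the scores in the data. Its form resembles decision-tree regularity lemmas [13]. Lemma 4.3 is an adaptation of [9], and the digit expansion in Theorem 4.7 comes from [7].

**Assumptions and limitations.** The results determine rates. The constants are unoptimized and too large to certify recourse on datasets of ordinary size. The guarantee is an average over rejected individuals, and it assumes that every attribute in the context can be set to a known best value. Optimality is in the worst case, so personalized advice may be far cheaper for a structured algorithm. Theorem 5.3 shows that a guarantee of near-minimal cost needs some such structure, or access beyond the records. The logit model in LEWIS is therefore a substantive assumption.

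Two questions remain open. Does a causal order alone suffice, with a number of records independent of $n$? Can the diagram be dispensed with when it is known to be sparse?

## References

1. D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.
2. E. Blais, C. Canonne, I. Oliveira, R. Servedio, L.-Y. Tan. Learning circuits with few negations. RANDOM, 2015.
3. G. Blanc, C. Koch, J. Lange, L.-Y. Tan. A query-optimal algorithm for finding counterfactuals. ICML, 2022.
4. A. Blum, C. Burch, J. Langford. On learning monotone Boolean functions. FOCS, 1998.
5. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.
6. J. Bourgain, J. Kahn, G. Kalai. Influential coalitions for Boolean functions. arXiv:1409.3033.
7. J. Bourgain, J. Kahn, G. Kalai, Y. Katznelson, N. Linial. The influence of variables in product spaces. *Israel J. Math.* 77, 1992.
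8. E. Chattopadhyay, M. Gurumukhani. A resolution of Friedgut's conjecture on influential coalitions. arXiv:2609.16401.
9. D. Falik, A. Samorodnitsky. Edge-isoperimetric inequalities and influences. *Combin. Probab. Comput.* 16, 2007.
10. Y. Filmus, L. Hambardzumyan, H. Hatami, P. Hatami, D. Zuckerman. Biasing Boolean functions and collective coin-flipping protocols over arbitrary product distributions. arXiv:1902.07426.
11. E. Friedgut. Small influential coalitions in $[0,1]^n$ via the junta theorem. arXiv:2610.03086.
12. S. Galhotra, R. Pradhan, B. Salimi. Explaining black-box algorithms using probabilistic contrastive counterfactuals. arXiv:2103.11972.
13. C. Jones. A noisy-influence regularity lemma for Boolean functions. arXiv preprint, 2016.
14. J. Kahn, G. Kalai, N. Linial. The influence of variables on Boolean functions. FOCS, 1988.
15. G. Kalai. Social indeterminacy. *Econometrica* 72, 2004.
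16. G. Kalai, N. Lifshitz. On Shapley values and threshold intervals. arXiv:2502.05990.
17. A.-H. Karimi, B. Schölkopf, I. Valera. Algorithmic recourse: from counterfactual explanations to interventions. arXiv:2002.06278.
18. A.-H. Karimi, J. von Kügelgen, B. Schölkopf, I. Valera. Algorithmic recourse under imperfect causal knowledge: a probabilistic approach. arXiv:2006.06831.
19. F. Koehler, N. Lifshitz, D. Minzer, E. Mossel. Influences in mixing measures. arXiv:2307.07625.
20. J. Pearl. *Causality*, 2nd ed. Cambridge University Press, 2009.
21. D. Plečko, C. Wang, E. Bareinboim. Causal algorithmic recourse: foundations and methods. arXiv:2605.11373.
22. M. Talagrand. How much are increasing sets positively correlated? *Combinatorica* 16, 1996.
23. B. Ustun, A. Spangher, Y. Liu. Actionable recourse in linear classification. FAT*, 2019.
24. J. von Kügelgen, N. Agarwal, J. Zeitler, A. Mastouri, B. Schölkopf. Algorithmic recourse in partially and fully confounded settings through bounding counterfactual effects. arXiv:2106.11849.
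25. L. Zhou, X. Sun. Sharp bounds for posterior causal attribution given complete factual records. arXiv:2611.11307.
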